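\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Download Cost of Private Updating:\\ A Short Converse and a Corrected Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private updating, in which a user holds an $L$-bit message with at most $f$ outdated bits and refreshes it, with zero error, from $N$ non-colluding databases that each store $K$ messages. Herren, Arafa and Banawan stated that the optimal download cost lies between $\lceil\bar L/C\rceil$ and $\lceil\lceil\bar L\rceil/C\rceil$, where $\bar L=\log_2\sum_{i\le f}\binom Li$ and $C$ is the capacity of private information retrieval. Counting the cost in worst-case bits, we prove the lower bound for all parameters by a single chain of inequalities. The upper bound is false in general: for $N=K=2$, $L=90$ and $f=2$, no scheme attains it. We give a short, self-contained proof of corrected versions. The upper bound holds for all parameters if the databases keep the outdated messages. In the original model, it holds whenever the code used in the original proof exists, and also, with no code at all, whenever $\lceil\bar L\rceil<N^{K-1}$. For every $N\ge2$, it holds up to an additive $O(\log L)$ bits.
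\end{abstract}

%===
\section{Introduction}\label{sec:intro}

In private information retrieval (PIR) \cite{Chor}, $N$ databases that do not communicate store the same $K$ messages, and a user wants one message without any single database learning which. Sun and Jafar \cite{SJcapacity} showed that the best ratio of desired to downloaded bits is
\begin{align}\label{eq:C}
C=\left(1+\frac1N+\dots+\frac1{N^{K-1}}\right)^{-1},
\end{align}
and then that $L$-bit messages cost exactly $\lceil L/C\rceil$ bits \cite{SJlength}.

A user who already has an approximate copy of the message should pay less. Herren, Arafa and Banawan \cite{HAB} formalized this as \emph{private updating}, where the copy is within Hamming distance $f$ of the current message. Write
\begin{align}
\bar L=\log_2\sum_{i=0}^f\binom Li,\qquad m=\lceil\bar L\rceil .
\end{align}
Their main theorem asserts that the optimal download cost obeys
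\begin{align}\label{eq:claim}
\lceil\bar L/C\rceil\le\bar D_L\le\lceil m/C\rceil .
\end{align}
Their converse goes through an interference lemma and an induction lemma. Their scheme runs the PIR scheme of \cite{SJlength} on the syndromes \cite{DISCUS} of an $[L,L-m,2f+1]$ linear code. A cache-aided extension appears in \cite{SAB}. Related works study PIR with noisy side information \cite{ZC} and with a library correlated with the user's data \cite{AN}. They concern asymptotic rates, whereas \eqref{eq:claim} is a zero-error statement at a fixed length.

In this paper, we look for a simpler proof of \eqref{eq:claim}. We obtain one for the lower bound at full strength. For the upper bound this is impossible, because \emph{the upper bound is false as stated}. The argument in \cite{HAB} derives the existence of its code from the Gilbert--Varshamov bound. That bound applies when $2^m\ge\sum_{j\le2f}\binom Lj$, while \cite[Eq.~(51)]{HAB} has the opposite inequality. We show that no other scheme, linear or not, can close this gap for all parameters.

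We therefore prove the upper bound under explicit conditions, which include every case in which the code of \cite{HAB} exists. The idea is that the user can number the possible values of the current message, and ask for the number of the true one. A one-time pad hides the numbering from each database. When $m<N^{K-1}$, this alone proves the upper bound, with neither a code nor a capacity-achieving PIR scheme. For larger $m$, we first narrow down the possibilities with a public hash.

The tools have known origins. The converse rearranges the induction of \cite{SJcapacity}, in a form close to Tian's \cite[Lemma~1]{Tian}. The pad is the scheme of \cite{Chor,SRR}, applied to truth tables. Lemma~\ref{lem:block} is the scheme of \cite{SJlength}, with an explicit indexing in place of its three query-generation algorithms. Hashing first and letting the receiver resolve the remaining ambiguity is familiar from interactive communication, see, e.g., \cite{Orlitsky}, and Lemma~\ref{lem:hash} is the usual random coding argument for list decoding \cite{Elias}. The counterexamples use the eigenvalues behind Lloyd's theorem \cite{Lloyd}, and the parameters $(90,2)$ go back to Golay \cite{Golay}.

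%===
\section{System Model}\label{sec:model}

Let $\B\subseteq\F_2^L$ be the set of words of weight at most $f$, so $|\B|=2^{\bar L}$. A \emph{ball} is a translate of $\B$. For $k\in[K]$, the current message is
\begin{align}
W_k=\hat W_k+\bar W_k ,
\end{align}
where the outdated message $\hat W_k$ is uniform on $\F_2^L$, the flip pattern $\bar W_k$ is uniform on $\B$, and these $2K$ variables are independent. Each database stores the \emph{library} $X_{1:K}$. In the model of \cite{HAB}, which we call \emph{without history}, $X_k=W_k$. We also treat databases \emph{with history}, for which $X_k=(\hat W_k,W_k)$.

The user holds an index $\theta$ and the message $\hat W_\theta$. From these and private randomness, it generates discrete queries $Q_{1:N}$. Database $n$ returns a binary string $A_n$ that is a function of $(Q_n,X_{1:K})$ and whose length is determined by $Q_n$. The \emph{privacy constraint} is that, for each $n$,
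\begin{align}\label{eq:privacy}
(Q_n,A_n,X_{1:K})\text{ has the same law for every }\theta,
\end{align}
and the \emph{correctness constraint} is
\begin{align}\label{eq:correct}
H(W_\theta\mid A_{1:N},Q_{1:N},\hat W_\theta)=0 .
\end{align}
The cost $\bar D$ of a scheme is the largest total number of bits it downloads, and $\bar D_L$ is the least cost of any scheme.

Two conventions of \cite{HAB} need comment. First, its privacy constraint also places $\hat W_\theta$ in the tuple of \eqref{eq:privacy}. Read literally, this cannot be met when $K\ge2$ and $f<L$, since $\hat W_1$ is always within distance $f$ of $W_1$ and $\hat W_2$ is not. Removing $\hat W_\theta$ weakens the constraint, so our converse and counterexamples cover any stronger reading too.

Second, \cite{HAB} defines the cost as $\sum_nH(A_n)$, but treats it as an integer to obtain the ceiling in the lower bound. We count bits, as in \cite{SJlength}, so that this step is valid.\footnote{The ceiling fails for the entropy cost. For $N=K=1$, $L=2$ and $f=1$, the user can send $\hat W_1$ and receive $\bar W_1$, whose entropy is $\log_23<2$.} Our upper bounds, the unrounded lower bound $\bar L/C$, and the failure of the upper bound in \eqref{eq:claim} all hold for the entropy cost as well.

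%===
\section{Main Result}\label{sec:main}

The first theorem gives the corrected form of \eqref{eq:claim}.

\begin{theorem}\label{thm:main}
Let $N,K,L\ge1$ and $0\le f\le L$.
\begin{enumerate}
\item[(a)] With or without history, $\bar D_L\ge\lceil\bar L/C\rceil$.
\item[(b)] With history, $\bar D_L\le\lceil m/C\rceil$.
\item[(c)] Without history, $\bar D_L\le\lceil m/C\rceil$ if any one of the following holds:
\begin{enumerate}
\item[(i)] a binary linear $[L,L-m]$ code of minimum distance at least $2f+1$ exists;
\item[(ii)] $m<N^{K-1}$;
\item[(iii)] $2^{\,m\bmod N^{K-1}}\,(1-2^{\bar L-m})^2\ge3L$;
\item[(iv)] $K=1$.
\end{enumerate}
\item[(d)] Without history, if $N\ge2$ then
\begin{align}\label{eq:general}
\bar D_L\le\left\lceil\frac{m+1}{C}+\frac{\lceil\log_2(12L)\rceil}{N^K-N^{K-1}}\right\rceil .
\end{align}
\end{enumerate}
\end{theorem}

The second theorem shows that part (c) needs some hypothesis.

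\begin{theorem}\label{thm:false}
Without history, the upper bound in \eqref{eq:claim} can fail.
\begin{enumerate}
\item[(a)] For $N=K=2$, $L=90$ and $f=2$, we have $\bar D_L\ge19$, whereas $\lceil m/C\rceil=18$.
\item[(b)] If $N=1$, $K\ge2$, $|\B|$ is odd and $3(2f+1)>2L$, then $\bar D_L\ge K(L-1)$. For $L=7$ and $f=2$ this is $6K$, whereas $\lceil m/C\rceil=5K$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:converse} and~\ref{sec:achieve}, and Theorem~\ref{thm:false} in Section~\ref{sec:counter}.

\begin{remark}
Condition (ii) holds for every $f$ once $L<N^{K-1}$. In particular, the bounds plotted in \cite[Fig.~1]{HAB} for $L=32$, $N=2$ and $K=10$ are valid. If $N\ge2$ and $\log_2(12L)\le N^K-N^{K-1}$, then \eqref{eq:general} exceeds $\lceil m/C\rceil$ by at most $3$ bits, because $1/C<2$.
\end{remark}

\begin{remark}
For $N=1$ the excess can be linear in $L$. Take $L=2^s-1$, so that every $\binom Li$ is odd, and let $f$ be the least even integer that is at least $L/3$. Then Theorem~\ref{thm:false}(b) applies for $K\ge2$. On the other hand $m\le0.92L$ for large $L$, since the binary entropy of $1/3$ is below $0.92$.
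\end{remark}

%===
\section{Proof of Main Result: Converse}\label{sec:converse}

Fix a scheme, with or without history. For $0\le k\le K$, let
\begin{align}
S_k=\sum_{n=1}^NH(A_n\mid Q_n,X_{1:k}).
\end{align}
By \eqref{eq:privacy}, these numbers do not depend on $\theta$. To compare $S_{k-1}$ with $S_k$, we may therefore take $\theta=k$. With $Z=(Q_{1:N},\hat W_k,X_{1:k-1})$,
\begin{align}
S_{k-1}&\ge\sum_{n}H(A_n\mid Z)\ \ge\ H(A_{1:N}\mid Z)\label{eq:c1}\\
&=H(W_k\mid Z)+H(A_{1:N}\mid Z,X_k)\label{eq:c2}\\
&\ge\bar L+\frac1N\sum_{n}H(A_n\mid Z,X_k)\ =\ \bar L+\frac{S_k}N.\label{eq:c3}
\end{align}
Step \eqref{eq:c2} is \eqref{eq:correct} and the chain rule, since $W_k$ and $X_k$ determine each other given $Z$. In \eqref{eq:c3}, $H(W_k\mid Z)=\bar L$ because $\bar W_k$ is independent of $Z$. The last equality holds because $A_n$ is a function of $(Q_n,X_{1:k})$ and of $X_{k+1:K}$, and the latter is independent of $(Z,X_k)$.

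Iterating from $S_K=0$ gives $S_0\ge\bar L/C$. Both $\bar D$ and $\sum_nH(A_n)$ are at least $S_0$, and $\bar D$ is an integer. This proves Theorem~\ref{thm:main}(a).

%===
\section{Proof of Main Result: Achievability}\label{sec:achieve}

We begin with an example in which the code of \cite{HAB} does not exist, and yet \eqref{eq:claim} holds.

\subsection{Example: $N=2$, $K=4$, $L=7$, and $f=2$}

Here $|\B|=29$, $m=5$ and $1/C=15/8$, so both ends of \eqref{eq:claim} equal $10$. There is no $[7,2,5]$ code, since the three distances among three words of length $7$ sum to at most $14$.

The user labels the $29$ words of $\hat W_\theta+\B$ by distinct $5$-bit strings, and all other words by zero. Let $\phi$ map a library to the label of its $\theta$th message. The user draws a uniformly random map $\rho$ from libraries to $\F_2^5$, and asks for the following values:
\begin{center}
\begin{tabular}{|c|c|}
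\hline
Database $1$ & Database $2$\\ \hline
$\rho(W_{1:4})$ & $(\rho+\phi)(W_{1:4})$\\ \hline
\end{tabular}
\end{center}
Each query is the table of a uniformly random map, so it reveals nothing. The two answers sum to the label of $W_\theta$. The cost is $10$ bits, which is optimal.

\subsection{Retrieving Private and Public Bits}

Call a procedure \emph{oblivious} if the query to each database has the same law for all values of $(\theta,\hat W_\theta)$. Such a query is independent of the library, so \eqref{eq:privacy} holds. Oblivious procedures that use independent randomness are oblivious together.

\begin{lemma}[Private bits]\label{lem:pad}
Let $N\ge2$. The values of any $t$ Boolean functions of the library, chosen by the user, can be retrieved obliviously with $\lceil tN/(N-1)\rceil$ bits.
\end{lemma}

\begin{Proof}
Split the functions into $\lceil t/(N-1)\rceil$ groups of size at most $N-1$. For a group $\phi_1,\dots,\phi_j$, draw a fresh uniformly random Boolean function $\rho$ of the library. Ask database $1$ to evaluate $\rho$, and database $i+1$ to evaluate $\rho+\phi_i$ for $i\le j$. Each query is uniform, and each group costs one extra bit.
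\end{Proof}

Call strings $Y_1,\dots,Y_K$ \emph{public} if they are functions of the library that are fixed in advance.

\begin{lemma}[Public bits \cite{SJlength}]\label{lem:block}
Let $N\ge2$. If $Y_1,\dots,Y_K$ are public and have $N^{K-1}$ bits each, then $Y_\theta$ can be retrieved obliviously with $(N^K-1)/(N-1)$ bits.
\end{lemma}

\begin{Proof}
A \emph{walk} is a sequence in $[N]$ that starts at $1$ and has distinct consecutive entries. A \emph{slot} is a pair $(J,v)$, where $\emptyset\ne J\subseteq[K]$ and $v$ is a walk with $|J|$ entries. The slot belongs to the database at which $v$ ends. There are
\begin{align}
\sum_{j=1}^K\binom Kj(N-1)^{j-1}=\frac{N^K-1}{N-1}
\end{align}
slots, and each $k$ lies in $J$ for $\sum_j\binom{K-1}{j-1}(N-1)^{j-1}=N^{K-1}$ of them.

In slot $(J,v)$, the user requests a sum of one bit from each $Y_k$, $k\in J$. A \emph{fresh} bit is one whose position is drawn uniformly from the positions of that string not yet used. If $\theta\notin J$, all the summands are fresh. If $\theta\in J$, the request is a fresh bit of $Y_\theta$ plus the sum requested in slot $(J\setminus\{\theta\},v^-)$, where $v^-$ is $v$ without its last entry. Nothing is added if $J=\{\theta\}$. Subtraction thus recovers all $N^{K-1}$ bits of $Y_\theta$.

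Each bit of $Y_\theta$ is used once. Any other requested bit occurs in one slot $(J,v)$ with $\theta\notin J$ and in its $N-1$ extensions, which belong to the other $N-1$ databases. So no database sees a bit twice. The slots of a database are fixed, and the positions of $Y_k$ that fill them form a uniformly random sequence of distinct positions, independently over $k$. This law does not involve $\theta$.
\end{Proof}

\begin{lemma}\label{lem:both}
Let $N\ge2$, and let $Y_1,\dots,Y_K$ be public with $r$ bits each. Then $Y_\theta$ and the values of $t$ Boolean functions chosen by the user can be retrieved obliviously at cost
\begin{align}
\Delta(r,t)&=\left\lceil\frac{(r+t)N-\lfloor r/N^{K-1}\rfloor}{N-1}\right\rceil\label{eq:d1}\\
&=\left\lceil\frac{r+t}C+\frac t{N^K-N^{K-1}}\right\rceil.\label{eq:d2}
\end{align}
\end{lemma}

\begin{Proof}
Apply Lemma~\ref{lem:block} to $\lfloor r/N^{K-1}\rfloor$ blocks of $Y_\theta$. Apply Lemma~\ref{lem:pad} to the remaining bits of $Y_\theta$ together with the $t$ functions. The costs add up to \eqref{eq:d1}. The floor in \eqref{eq:d1} can be dropped, since $\lceil\lceil x\rceil/d\rceil=\lceil x/d\rceil$ for every positive integer $d$. Then $1/C=(N-N^{1-K})/(N-1)$ gives \eqref{eq:d2}.
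\end{Proof}

In particular, \emph{a public $m$-bit string costs $\lceil m/C\rceil$ bits}. This is also true for $N=1$, where the user downloads all $Km$ bits.

\subsection{The General Scheme}

With history, let $Y_k$ be the $m$-bit index of $W_k-\hat W_k$ in a fixed list of $\B$. These strings are public, and $Y_\theta$ and $\hat W_\theta$ determine $W_\theta$. This proves Theorem~\ref{thm:main}(b).

Without history, call $h:\F_2^L\to\F_2^r$ an \emph{$(r,t)$-hash} if it takes each value at most $2^t$ times on each ball. Given such an $h$, the user labels the words of $\hat W_\theta+\B$ by $t$-bit strings, so that words with equal hash have distinct labels. All other words get the label zero. The hash and the label of $W_\theta$ together identify it. The strings $h(W_k)$ are public, and the label of $W_\theta$ consists of $t$ Boolean functions of the library. For $N\ge2$, Lemma~\ref{lem:both} therefore gives
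\begin{align}\label{eq:hashcost}
\bar D_L\le\Delta(r,t)\quad\text{whenever an $(r,t)$-hash exists.}
\end{align}

\emph{Case (i).} Two words in a ball are within distance $2f$, so the syndrome map is an $(m,0)$-hash. The cost is $\lceil m/C\rceil$, also for $N=1$. This is the scheme of \cite{HAB}.

\emph{Case (ii).} If $N=1$, then $m=0$ and nothing is downloaded. Otherwise, the constant map is a $(0,m)$-hash, and \eqref{eq:d1} gives $\Delta(0,m)=\Delta(m,0)=\lceil m/C\rceil$.

\emph{Case (iv).} Privacy is vacuous and $C=1$. The user sends $\hat W_1$ to one database, which returns the $m$-bit index of $W_1-\hat W_1$.

The two remaining statements use a random hash.

\begin{lemma}\label{lem:hash}
Let $0<\epsilon<1$ and $0\le r\le L$. If $|\B|\le(1-\epsilon)2^{r+t}$ and $\epsilon^22^t\ge3L$, then an $(r,t)$-hash exists.
\end{lemma}

\begin{Proof}
Draw $h$ uniformly. The number $M$ of times it takes a given value on a given ball is binomial with mean $\mu\le(1-\epsilon)2^t$. For $z=1/(1-\epsilon)$, we have $\mathbb E[z^M]\le e^{(z-1)\mu}\le e^{\epsilon2^t}$. By Markov's inequality,
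\begin{align}
\Pr(M>2^t)\le\big((1-\epsilon)e^\epsilon\big)^{2^t}\le e^{-\epsilon^22^t/2}<4^{-L}.
\end{align}
There are at most $4^L$ pairs of a ball and a value, so some $h$ works for all of them.
\end{Proof}

\emph{Case (iii).} The condition forces $N\ge2$. Apply Lemma~\ref{lem:hash} with $t=m\bmod N^{K-1}$, $r=m-t$ and $\epsilon=1-2^{\bar L-m}$. By \eqref{eq:d1}, $\Delta(r,t)=\Delta(m,0)=\lceil m/C\rceil$.

\emph{Part (d).} Let $t=\lceil\log_2(12L)\rceil$. If $m\le t$, use the constant $(0,m)$-hash. Otherwise, apply Lemma~\ref{lem:hash} with $r=m+1-t$ and $\epsilon=1/2$. In both cases, \eqref{eq:hashcost} and \eqref{eq:d2} give \eqref{eq:general}. This completes the proof of Theorem~\ref{thm:main}.

%===
\section{Proof of Main Result: Counterexamples}\label{sec:counter}

In this section the databases have no history. For $\varphi:\F_2^L\to\mathbb R$, let $T\varphi(x)$ be the average of $\varphi$ over the ball $x+\B$. The characters $x\mapsto(-1)^{u\cdot x}$ form an eigenbasis of $T$, with eigenvalues $\lambda_u/|\B|$, where
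\begin{align}
\lambda_u=\sum_{b\in\B}(-1)^{u\cdot b}.
\end{align}
If no $\lambda_u$ vanishes, then $T$ is injective. Since $T$ fixes constants, we then have
\begin{align}\label{eq:rigid}
T\varphi\text{ is constant}\ \Longrightarrow\ \varphi\text{ is constant}.
\end{align}

\begin{lemma}\label{lem:indep}
Suppose $K\ge2$ and no $\lambda_u$ vanishes. Then in any scheme, for all $\theta$ and $n$, the query $Q_n$ is independent of $(\hat W_\theta,W_{1:K})$.
\end{lemma}

\begin{Proof}
Fix $q$, and let $\varphi_\theta(y)=\Pr(Q_n=q\mid\hat W_\theta=y)$ when the desired index is $\theta$. Given $W_{1:K}=w$, the word $\hat W_\theta$ is uniform on $w_\theta+\B$. Hence
\begin{align}
\Pr(Q_n=q\mid W_{1:K}=w)=T\varphi_\theta(w_\theta).
\end{align}
Pick $k\ne\theta$. By \eqref{eq:privacy}, $T\varphi_\theta(w_\theta)=T\varphi_k(w_k)$ for all $w$, so $T\varphi_\theta$ is constant. By \eqref{eq:rigid}, so is $\varphi_\theta$. The claim follows, as $Q_n$ depends on $(\hat W_\theta,W_{1:K})$ only through $\hat W_\theta$.
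\end{Proof}

\subsection{Two Databases: $K=2$, $L=90$, and $f=2$}

Here $|\B|=1+90+4005=2^{12}$ and $C=2/3$. With $s=\sum_i(-1)^{u_i}$,
\begin{align}
\lambda_u=1+s+\frac{s^2-90}2=\frac{(s+1)^2-89}2\ne0,
\end{align}
since $89$ is not a square.

Suppose a scheme has $S_0\le18$. Section~\ref{sec:converse} gives $S_1\ge12$ and $S_0\ge12+S_1/2$. So $S_0=18$, $S_1=12$, and \eqref{eq:c1}--\eqref{eq:c3} are equalities for $k=1$. Take $\theta=1$. Equality in the first step of \eqref{eq:c1} implies that each $A_n$ is independent of $\hat W_1$ given $Q_n$.

Fix $n$, a query $q$ of positive probability, and an answer $a$. Let $\varphi(x)=\Pr(A_n=a\mid Q_n=q,W_1=x)$. By Lemma~\ref{lem:indep}, conditioning on $Q_n=q$ does not change the law of $(\hat W_1,W_1,W_2)$. Thus, for every $y$,
\begin{align}
\Pr(A_n=a\mid Q_n=q,\hat W_1=y)=T\varphi(y).
\end{align}
The left side does not depend on $y$, so $\varphi$ is constant by \eqref{eq:rigid}. Hence each $A_n$ is independent of $W_1$ given $Q_n$. This means $S_1=S_0$, a contradiction.

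Every scheme therefore has $S_0>18$, which proves Theorem~\ref{thm:false}(a).

\subsection{One Database}

Assume the hypotheses of Theorem~\ref{thm:false}(b). Each $\lambda_u$ is a sum of an odd number of signs, so Lemma~\ref{lem:indep} applies. Fix a query $q$ of positive probability. By \eqref{eq:privacy}, it can occur for every $\theta$.

Suppose that two libraries $w,w'$ give the same answer to $q$, and that $w_k\ne w'_k$ are within distance $2f$. Choose $y$ within distance $f$ of both. For $\theta=k$, Lemma~\ref{lem:indep} shows that both libraries are possible given $Q_1=q$ and $\hat W_k=y$. The user cannot tell them apart, which violates \eqref{eq:correct}.

So, among the libraries with a given answer, distinct values of the $k$th message are at distance at least $2f+1$. There are at most two such values, because the distances among three words sum to at most $2L<3(2f+1)$. Each answer thus comes from at most $2^K$ of the $2^{KL}$ libraries, which are equally likely given $q$. Hence $\bar D\ge S_0\ge K(L-1)$, which proves Theorem~\ref{thm:false}(b).

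%===
\section{Conclusions and Discussions}

The lower bound of \cite{HAB} follows from the single recursion $S_{k-1}\ge\bar L+S_k/N$. The upper bound depends on what the databases store. With history, they can number the flip patterns themselves, and \eqref{eq:claim} holds for all parameters. Without history, \eqref{eq:claim} can fail, even when $\bar L$ is an integer. With two or more databases, the user can supply the numbering under a one-time pad. Together with a public hash, this restores the bound exactly under conditions (ii) or (iii) of Theorem~\ref{thm:main}, and within $O(\log L)$ bits in all cases.

The padded queries are truth tables, so their length is exponential in the size of the library. The model does not charge for upload, but shorter queries would matter in practice. We have also not determined all the parameters for which \eqref{eq:claim} holds without history, nor whether the excess over $\lceil m/C\rceil$ is bounded by an absolute constant for $N\ge2$.

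\end{document}
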